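# The Sharp Threshold for Leakage in Nonparametric Regression on an Unknown Solid

Claude

*Autonomous unpublished manuscript*

*Abstract:* Smoothers for point clouds avoid leakage across narrow gaps by treating the underlying solid as known. We determine when leakage can be avoided if the solid has to be learned from the cloud. The solid is assumed to be a union of balls of fixed radius $R$, with gaps of width at least $w$. The $n$ locations have a bounded density that is at least $\lambda$, the noise is Gaussian, and the signal has Hölder smoothness $\beta\ge1$ along paths in the solid. In three dimensions there is a critical width $c_*\{\log n/(\lambda Rn)\}^{1/2}$, of smaller order than the point spacing $n^{-1/3}$. The constant is given by a variational problem and satisfies $0.552<c_*<0.565$. If $w$ exceeds the critical width by a fixed factor, the signal can be estimated uniformly at the optimal rate for a known solid. If $w$ falls short by a fixed factor, no estimator is uniformly consistent over the class, even at the observed points. We also determine the exponent of the minimax squared $L^2$ risk throughout the transition. The results extend to every dimension $d\ge2$.

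## 1. Introduction

Measurements on a point cloud often come from a solid that folds back on itself, such as a horseshoe or a brain. Two locations may then be close in space and far apart within the solid. A smoother that averages over both is said to *leak*. Methods designed to prevent this include those of Ramsay (2002), Wang and Ranalli (2007) and Lai and Wang (2013) in the plane, and the trivariate penalized splines of Li et al. (2021).

These methods take the domain as an input, as does the recent minimax theory of Bertin and Klutchnikoff (2026) for densities on complex domains. Li et al. (2021) assume a given domain in their theory and recommend surface reconstruction when it is not available. However, a reconstruction that closes a gap brings the leakage back. We ask how narrow a gap can be before every method leaks, and how much accuracy is lost after that.

There are three difficulties. First, the relevant gaps are narrower than the distance between neighboring points. The closest earlier work, by Singh, Nowak and Zhu (2008), treats regression on clusters with Lipschitz boundaries. It finds a critical separation of order $n^{-1/d}$, up to logarithms; see also Azizyan, Singh and Wasserman (2013). Likewise, the reconstruction theorem of Niyogi, Smale and Weinberger (2008) requires a sample that is dense on the scale of the narrowest gap.

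Second, standard results on boundary estimation do not apply directly. The rate $n^{-2/(d+1)}$, with or without a logarithm, is familiar for twice differentiable edges and supports (Korostelev and Tsybakov, 1993; Walther, 1997; Rodríguez-Casal, 2007), and it suggests the order of the answer. Those results keep the regularity of the boundary fixed. Here two walls approach each other, and the curvature at the end of a gap is unbounded as $n$ grows.

Third, at the critical scale the error is caused by rare empty regions of the sample. Their probability is a power of $n$, so a constant factor in their volume changes the rate of convergence.

We identify the exact volume that matters. It is the least volume that has to be exchanged to move a gap from one side of a point to the other. We prove upper and lower bounds with this same constant. They give a sharp threshold for uniform estimation (Theorem 1) and the exponent of the $L^2$ risk at every gap width (Theorem 2). The estimator that attains the threshold is a local polynomial whose neighborhood is selected from the locations alone.

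Two ideas are borrowed. Expressing a sharp constant through a rescaled extremal problem follows Donoho (1994). The parabolic rescaling of a boundary is standard for random polytopes (Calka, Schreiber and Yukich, 2013).

Section 2 introduces the geometry, Section 3 defines the estimator, and Section 4 states the results. Sections 5 and 6 discuss computation and limitations. All proofs are in the supplemental sections A and B.

## 2. Solids, gaps and basic properties

### 2.1. Solids

Let $d\ge2$ and let $\mathbb B$ be the open unit ball of $\mathbb R^d$. We write $|E|$ for the volume of a set $E$, and $\omega_{d-1}$ for the volume of the unit ball of $\mathbb R^{d-1}$.

Fix $0<R\le1/5$. For $w\ge0$, let $\mathcal D(w)$ consist of the nonempty sets $\Omega\subset\mathbb B$ such that

- $\Omega$ is a union of open balls of radius $R$;
- $\Omega^c=\mathbb R^d\setminus\Omega$ is a union of closed balls of diameter $w$.

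The second condition is vacuous when $w=0$, and $\mathcal D(w)$ decreases as $w$ increases. Folds, cracks, tunnels, cavities and several components are allowed. An open ball of radius $R$ contained in $\Omega$ is an *inner ball*. The infimum of the lengths of paths in $\Omega$ from $p$ to $q$ is denoted by $\operatorname{dist}_\Omega(p,q)$.

### 2.2. Gaps and the critical constant

For $w>0$ put
$$
\varrho=(Rw)^{1/2},\qquad \phi=(w/R)^{1/2},\qquad v=\varrho^{d-1}w .
$$
For a unit vector $e$, fix an orthonormal basis of $e^\perp$ and write $p=(y,z)$ with $z=\langle p,e\rangle$. The *$e$-coordinates* of $p$ are $(u,\zeta)=(y/\varrho,z/w)$. Unit volume in these coordinates is volume $v$ in space.

Let $0\le s\le1/10$ and let $D\subset\mathbb R^{d-1}$ be open and convex. An *$s$-gap* over $D$ is a set
$$
G=\{(u,\zeta):u\in D,\ a(u)\le\zeta\le b(u)\}
$$
such that $b-a\ge1-s$ and the functions $a+(1+s)|u|^2/2$ and $-b+(1+s)|u|^2/2$ are convex. We use the following terms.

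- $G$ *passes above* the origin if $a(0)>-s$, and *passes below* it if $b(0)<s$.
- $G$ is *$M$-tame* if $|a(u)|,|b(u)|\le M(1+|u|^2)$.
- $G$ is *standard* if it is a $0$-gap over $\mathbb R^{d-1}$ with $(a,b)=(-1/2,1/2)$ outside a bounded set.

With $\Delta(G,G')=\max\{|G\setminus G'|,|G'\setminus G|\}$, define
$$
\kappa=\kappa_d=\inf\{\Delta(G,G'):\ G,G'\text{ standard},\ G\text{ passes above},\ G'\text{ passes below}\}. \tag{2.1}
$$

**Lemma 1.** *We have*
$$
\frac{2\omega_{d-1}}{d+1}\le\kappa_d\le\Big(\frac98\Big)^{(d-1)/2}\frac{2\omega_{d-1}}{d+1},\qquad\text{and}\qquad \frac{\pi}{2}\le\kappa_3\le\frac{25\pi}{48}.
$$

The next two lemmas show that this constant can be detected in a bounded window and on a finite grid. Let $\mathcal W(K,H)=\{|u|<K,\ |\zeta|<H\}$. A *$\delta$-cube* is a closed cube of the grid $\delta\mathbb Z^d$.

**Lemma 2.** *For every $M\ge1$ and $\eta>0$ there are $s\in(0,1/10]$ and $K$ with the following property. If $G,G'$ are $M$-tame $s$-gaps over $\{|u|<K\}$, with $G$ passing above and $G'$ below the origin, then $\Delta(G,G')\ge\kappa-\eta$.*

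**Lemma 3.** *Let $G$ be a $1/10$-gap over $\{|u|<K\}$. The $\delta$-cubes contained in $G\cap\mathcal W(K,H)$ cover this set except for a volume at most $C(d,K,H)\delta$.*

## 3. The estimator

We observe independent pairs $(p_i,W_i)$ with $p_i\in\Omega$ and
$$
W_i=m(p_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{3.1}
$$
Both $m$ and $\Omega$ are unknown. Let $\lambda$ be a lower bound for the density of the locations, $A$ a bound for $|m|$, and $\beta$ the smoothness of $m$. Put
$$
\theta=n\lambda v=\lambda R^{(d-1)/2}\,n\,w^{(d+1)/2}. \tag{3.2}
$$
In this section, fix $t>0$ and $0<\eta<\kappa/3$, and define $w$ by $\theta=t\log n$. Let $h\to0$ be a bandwidth with $h/\varrho\to\infty$. A set is *empty* if it contains no $p_i$.

Let $\mathcal N$ be a maximal symmetric set of unit vectors with mutual distances at least $\phi$. Every unit vector is within $\phi$ of $\mathcal N$. For a target point $x$ and $\nu\in\mathcal N$, define a probe and a fitting ball by
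$$
P_\nu(x)=\{p:\ |p-x|<5h,\ \langle p-x,\nu\rangle>|p-x|^2/R+w\},\qquad U_\nu(x)=B(x+2h\nu,h).
$$
For large $n$ we have $U_\nu(x)\subset P_\nu(x)$.

Divide space into *bins*, which are cubes of side $\gamma h$. The small constant $\gamma=\gamma(d,\beta)$ is chosen in Section B.1. A bin is *full* if it contains at least $n\lambda(\gamma h)^d/2$ locations.

We next specify the empty sets that count as evidence of a gap. Choose $K_0\ge\max\{d,(5d+1)/t\}$ with $0.9\,\omega_{d-1}K_0^{d-1}\ge K_0+1$. Put $H_0=K_0^2+dK_0+2$, and choose $\delta_0$ with $C(d,K_0,H_0)\delta_0\le1$.

Take a union of $\delta_0$-cubes in $\mathcal W(K_0,H_0)$ of volume at least $K_0$. Move it by a map
$$
(u,\zeta)\mapsto(u+j,\ \zeta+j'\cdot u+j''),
$$
where the entries of $j,j',j''$ are integers of absolute value at most $w^{-2}$. Read the result in $e$-coordinates for some $e\in\mathcal N$. Any subset of space obtained in this way is a *witness*.

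Finally, let $M$ be the constant of Lemma 4 below. Take $s,K$ from Lemma 2 applied to $13M$ and $\eta$, and put $H=13M(1+K^2)$. Let $\delta>0$ be a small constant, chosen in Section B.2. All ties are broken in a fixed order.

**Step 1.** Call $\nu\in\mathcal N$ *clear* at $x$ if $P_\nu(x)$ contains no empty witness and every bin contained in $U_\nu(x)$ is full. If there is no clear direction, set $\widehat m(x)=0$. If no two clear directions satisfy $|\nu+\nu'|\le M\phi$, select any clear direction and go to Step 3.

**Step 2.** Otherwise take such a pair $\nu,\nu'$. Work in $\nu$-coordinates, and move the origin to the point $\bar x$ of $\delta\mathbb Z^d$ nearest to $x$. Let $E$ be the union of the empty $\delta$-cubes in $\mathcal W(K,H)$. Select $\nu'$ if some $13M$-tame $s$-gap $G'$ over $\{|u|<K\}$ passes above the origin and satisfies
$$
|G'\setminus E|\le\eta,\qquad |E\setminus G'|\le\kappa-3\eta. \tag{3.3}
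$$
If there is no such gap, select $\nu$.

**Step 3.** Fit a polynomial of degree $\lceil\beta\rceil-1$ by weighted least squares, using the bins contained in the selected fitting ball. Each observation is weighted by the reciprocal of the number of locations in its bin. Let $\widehat m(x)$ be the fitted value at $x$, truncated to $[-A,A]$.

## 4. Theoretical results

Fix $\beta\ge1$, $A>0$, $\sigma>0$ and $0<\lambda<1/|\mathbb B|<\Lambda$. We make the following assumptions.

- **(A1)** $\Omega\in\mathcal D(w)$.
- **(A2)** The locations have a density $f$ on $\Omega$ with $\lambda\le f\le\Lambda$.
- **(A3)** With $k=\lceil\beta\rceil-1$, the derivatives of $m$ of orders $0,\dots,k$ are bounded by $A$ on $\Omega$. Each derivative $g$ of order $k$ satisfies $|g(p)-g(q)|\le A\operatorname{dist}_\Omega(p,q)^{\beta-k}$.
- **(A4)** The errors $\varepsilon_i$ are standard normal and independent of the locations.

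For $\beta=\ell+1$, Assumption (A3) is a bound in $\mathcal W^{\ell+1,\infty}(\Omega)$, the space used by Li et al. (2021). Let $\mathcal P(w)$ be the set of triples $(\Omega,f,m)$ that satisfy these assumptions, and put
$$
\mathcal R_n(w)=\inf_{\widetilde m}\sup_{\mathcal P(w)}\mathrm E\int_\Omega(\widetilde m-m)^2,\qquad r_n=n^{-2\beta/(2\beta+d)}.
$$
Constants $c,C>0$ may depend on the fixed parameters, including $t$ and $\eta$, but not on $n$ or $(\Omega,f,m)$.

### 4.1. Upper and lower bounds

Given a constant $L$, say that $\nu$ *leaks* at $x\in\Omega$ if some $p\in U_\nu(x)\cap\Omega$ has $\operatorname{dist}_\Omega(x,p)>Lh$. The following deterministic lemma shows that Step 1 reduces the problem to a choice between the two sides of a gap.

**Lemma 4.** *In the setting of Section 3 there is $M=M(d,t)\ge1$, and for each $s\in(0,1/10]$ there is $L$, such that the following holds for large $n$. For every $\Omega\in\mathcal D(w)$ and $x\in\Omega$ there is a nonrandom $\nu^*\in\mathcal N$ with $P_{\nu^*}(x)\subset\Omega$. If a clear direction $\nu$ leaks at $x$, then:*

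1. *$|\nu+\nu^*|\le M\phi$.*
2. *Let $e\in\mathcal N$ be within $2M\phi$ of $-\nu^*$, and use $e$-coordinates centered at $x$. Inside $B(x,h)$, the set $\Omega^c$ coincides with a $4M$-tame $s$-gap over $\{|u|<h/\varrho\}$ that has $a(0)>0$. If $e$ is within $2M\phi$ of $\nu^*$, the same holds with $b(0)<0$.*

Let $F$ be the set of $x\in\Omega$ at which no direction is selected or the selected direction leaks.

**Proposition 1.** *Under (A1) and (A2), in the setting of Section 3,*
$$
\mathrm E|F|\le C\{w\,e^{-(\kappa-3\eta)\theta}+n^{-1}\},\qquad
\mathrm P(F\ne\emptyset)\le C\{\varrho^{1-d}e^{-(\kappa-3\eta)\theta}+n^{-1}\}.
$$

When the gaps are too narrow to be seen in the locations, a different estimator can use the responses.

**Proposition 2.** *We have $\mathcal R_n(0)\le C\{r_n+n^{-2/(d+1)}\}$.*

The lower bounds involve the same constant $\kappa$. They are proved using connected solids only.

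**Proposition 3.** *Let $\theta$ be given by (3.2).*

1. *For every $\eta>0$ there are $c,w_0>0$ such that $\mathcal R_n(w)\ge c\,w\,e^{-(\kappa+\eta)\theta}$ for all $n$ and $0<w\le w_0$.*
2. *If $\theta=t\log n$ with $0<\kappa t<(d-1)/(d+1)$, then for some $c>0$,*
$$
\inf_{\widetilde m}\sup_{\mathcal P(w)}\mathrm P\Big\{\max_{i\le n}|\widetilde m(p_i)-m(p_i)|\ge c\Big\}\to1. \tag{4.1}
$$

### 4.2. The threshold and the convergence rates

Now let $w=w_n\ge0$ be any sequence for which the limit
$$
\tau=\lim_{n\to\infty}\frac{\kappa_d\,\lambda R^{(d-1)/2}\,n\,w_n^{(d+1)/2}}{\log n}\in[0,\infty]
$$
exists.

**Theorem 1.** *Assume (A1)–(A4).*

1. *If $\tau>(d-1)/(d+1)$, the estimator of Section 3 can be tuned so that*
$$
\sup_{\mathcal P(w_n)}\mathrm P\Big\{\sup_\Omega|\widehat m-m|>C(\log n/n)^{\beta/(2\beta+d)}\Big\}\to0 .
$$
2. *If $\tau<(d-1)/(d+1)$, then (4.1) holds for some $c>0$.*

**Theorem 2.** *Assume (A1)–(A4). If $\tau<\infty$, then for every $\epsilon>0$ there are $c,C>0$ such that, for large $n$,*
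$$
c\big\{r_n+n^{-\frac2{d+1}-\tau-\epsilon}\big\}\le\mathcal R_n(w_n)\le C\big\{r_n+n^{-\frac2{d+1}-\tau+\epsilon}\big\}.
$$
*Moreover, $\mathcal R_n(w_n)\asymp r_n$ if $\frac{2\beta}{2\beta+d}-\frac2{d+1}<\tau\le\infty$, and $\mathcal R_n(w_n)\asymp r_n+n^{-2/(d+1)}$ if $w_n=O(n^{-2/(d+1)})$.*

**Remark 1.** The rate $r_n$ and the rate in Theorem 1(1) cannot be improved even when $\Omega=\mathbb B$ is known (Stone, 1982). For a known $\Omega\in\mathcal D(0)$, both are attained by running Step 3 inside an inner ball that contains $x$; see Section B.1. The additional losses in the two theorems are therefore due entirely to not knowing the solid.

**Remark 2.** For $d=3$, the threshold in Theorem 1 is
$$
w_n^*=c_*\Big(\frac{\log n}{\lambda Rn}\Big)^{1/2},\qquad c_*=(2\kappa_3)^{-1/2}\in(0.552,\,0.565).
$$
For $\beta=2$, the least smoothness allowed by Li et al. (2021), the regimes are as follows.

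| Gap width | Squared $L^2$ risk | Worst-case uniform error |
|---|---|---|
| $w_n=O(n^{-1/2})$ | $\asymp n^{-1/2}$ | does not tend to zero |
| $0\le\tau\le1/14$ | $n^{-1/2-\tau+o(1)}$ | does not tend to zero |
| $1/14<\tau<1/2$ | $\asymp n^{-4/7}$ | does not tend to zero |
| $\tau>1/2$ | $\asymp n^{-4/7}$ | $O_P\{(\log n/n)^{2/7}\}$ |

For $d=\beta=2$ the squared $L^2$ risk has order $n^{-2/3}$ at every width. At this smoothness, an unknown domain first affects the $L^2$ rate in three dimensions.

## 5. Implementation details

The estimator uses $\beta,A,R,\lambda$ and a lower bound for the gap width. Since the classes are nested, one choice of $t$ serves for all wider gaps.

Each value $\widehat m(x)$ requires a number of arithmetic operations that is polynomial in $n$. There are polynomially many directions and witnesses. Probes are convex, so containment of a witness can be checked at its vertices. The decision in Step 2 is a fixed Boolean function of the occupancy of a bounded number of cubes.

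We have not tabulated that function, and the constants are very large. The construction establishes what is statistically possible and is not offered as a practical algorithm.

## 6. Conclusions and discussion

Under (A1)–(A4), a point cloud contains enough information to prevent leakage across gaps of smaller order than its own spacing. In three dimensions, a gap of width $w$ requires a sample size of order $w^{-2}\log(1/w)$. Bringing the point spacing down to $w$ would require order $w^{-3}$. Below the threshold, no combination of surface reconstruction and smoothing is uniformly consistent over the class.

We do not know a closed form for $\kappa_d$, and Theorem 1 does not cover $\tau=(d-1)/(d+1)$. The locations are assumed to be recorded without error. It also remains open whether a spline fitted on a reconstructed triangulation can attain the same threshold.

---

## Supplemental Materials

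## A. Geometry of gaps

### A.1. Proofs of Lemmas 1–3

For two intervals,
$$
\big|[a,b]\setminus[a',b']\big|=\min\{b-a,\ (a'-a)_++(b-b')_+\}. \tag{A.1}
$$
Throughout, $a,b$ denote the walls of $G$ and $a',b'$ those of $G'$.

**Proof of Lemma 1.** Take a pair as in (2.1) and put $g=a-b'$. Then $g+|u|^2$ is convex and $g(0)>0$. Hence, for some $\xi$,
$$
g(u)\ge\xi\cdot u-|u|^2\ge-|u-\xi/2|^2.
$$
Since $b-b'\ge1+g$, formula (A.1) gives
$$
|G\setminus G'|\ge\int(1-|u-\xi/2|^2)_+\,du=\frac{2\omega_{d-1}}{d+1}.
$$

For the upper bound, write $r=|u|$ and define
$$
a'=\begin{cases}r^2/2-1,&r\le2^{-1/2},\\ -1/2-(\sqrt2-r)_+^2/2,&r\ge2^{-1/2},\end{cases}
\qquad a=\max(a',-r^2/2),\qquad b=-a',\qquad b'=-a.
$$
As a function of $r$, the wall $a'$ is $C^1$ and nondecreasing, and its second derivative is at least $-1$. Also $a'\le\min(-1/2,\,r^2/2-1)$. It follows that both gaps are standard.

Here $a(0)=b'(0)=0$. To make the inequalities strict, replace each wall $\psi$ by $\rho^2\psi(u/\rho)$ with $\rho>1$. Then raise the lower walls and lower the upper walls by $(\rho^2-1)/2$. Letting $\rho\downarrow1$ gives $\kappa\le\int(a-a')$.

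The integrand equals $1-r^2$ for $r\le2^{-1/2}$ and $(3/2-\sqrt2r)_+$ for larger $r$. It is at most $(1-8r^2/9)_+$, which gives the general bound. For $d=3$, integration over level sets gives
$$
\pi\int_{1/2}^1(1-q)\,dq+\frac\pi2\int_0^{1/2}(3/2-q)^2\,dq=\frac{25\pi}{48}.\qquad\square
$$

**Proof of Lemma 2.** We flatten both gaps far from the origin without increasing $\Delta$.

Let $K\ge16$. On $|u|\le K/4$, tameness and convexity bound the gradient of each wall by $CM(1+|u|)$ almost everywhere. By rescaling a fixed smooth function of $\log|u|$, choose $0\le\chi\le1$ with $\chi=1$ for $|u|\le1$, $\chi=0$ for $|u|\ge K/4$, and
$$
|u||\nabla\chi|+|u|^2|D^2\chi|\le C/\log K.
$$
Replace $a$ by $\chi a-(1-\chi)(1-s)/2$ and $b$ by $\chi b+(1-\chi)(1-s)/2$. Treat $G'$ in the same way.

The new widths lie between $1-s$ and the old widths. The differences $a-a'$ and $b-b'$ are multiplied by $\chi$. By (A.1), $\Delta$ does not increase. By the product rule, the distributional Hessians of the new $a,-b,a',-b'$ are at least $-(1+s+CM/\log K)I$. For large $K$ this is at least $-(1+2s)I$.

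Put $\rho^2=(1-5s)/(1+2s)$. Replace the new walls by
$$
\frac{a(\rho u)+2s}{1-5s}\qquad\text{and}\qquad\frac{b(\rho u)-2s}{1-5s},
$$
and do the same for $G'$. The resulting gaps are standard and pass above and below the origin, respectively. By (A.1) again,
$$
\kappa\le\rho^{1-d}(1-5s)^{-1}\Delta(G,G').
$$
Choose $s$ small and then $K$ large. $\square$

**Proof of Lemma 3.** An uncovered point lies within $\delta\sqrt d$ of the boundary of $\mathcal W(K,H)$, of $\{\zeta\ge a\}$, or of $\{\zeta\le b\}$. The first set is convex. The other two become convex under the maps $(u,\zeta)\mapsto(u,\zeta\pm|u|^2)$, which preserve volume and are bi-Lipschitz on bounded sets. Within a fixed bounded region, the $\delta$-neighborhood of the boundary of a convex set has volume $O(\delta)$, uniformly over convex sets. $\square$

### A.2. Gaps contain witnesses

**Lemma A.1.** *Let $n$ be large and $e\in\mathcal N$. Suppose a subset of $B(0,2)$ is, in $e$-coordinates, a $1/10$-gap over a ball of radius $2K_0$. Then it contains a witness.*

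*Proof.* Restrict the gap to a ball of radius $K_0$ with integer center $j$. On this ball, the convex function $a+|u-j|^2-K_0^2$ lies below the concave function $b-|u-j|^2+K_0^2$. Some affine function $l$ lies between them.

Thus $[a,b]$ meets $[l-K_0^2,l+K_0^2]$, and a part of $[a,b]$ of length at least $0.9$ lies within $K_0^2+1$ of $l$. Since $|a|,|b|\le2/w$, both $l(j)$ and $\nabla l$ are $O(1/w)$. Rounding them to integers changes $l$ by at most $dK_0$ on the ball.

After subtracting the rounded function and translating by $j$, the gap occupies volume at least $K_0+1$ in $\mathcal W(K_0,H_0)$. Lemma 3 now gives a witness. $\square$

### A.3. Proof of Lemma 4

Translate so that $x=0$. For an inner ball $B$ with center $c$, let $\nu_B=c/|c|$, chosen arbitrarily if $c=0$. Fix an inner ball $B_0\ni0$, and choose $\nu^*\in\mathcal N$ within $\phi$ of $\nu_{B_0}$.

We will use
$$
2\phi|p|\le w+|p|^2/R. \tag{A.2}
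$$
It shows that every $p\in P_{\nu^*}(0)$ satisfies $\langle p,\nu_{B_0}\rangle>|p|^2/(2R)$. Hence $|p-r\nu_{B_0}|<R$ for $r=0$ and $r=R$, and therefore for all $r\in[0,R]$. This proves $P_{\nu^*}(0)\subset B_0$.

Put $\alpha=s/100$, $L_0=23/\alpha$ and $L=8L_0$. Suppose $\nu$ is clear and some $p^*\in U_\nu(0)\cap\Omega$ has $\operatorname{dist}_\Omega(0,p^*)>Lh$. Let $B_1\ni p^*$ be an inner ball.

*Step 1: the nearby inner balls form two families.* Let $\mathcal B$ be the set of inner balls that meet $B(0,10h)$. Call two of them *linked* if they have a common point in $B(0,L_0h)$.

For large $n$, each $B\in\mathcal B$ contains all $p$ with $|p|\le L_0h$ and $\langle p,\nu_B\rangle\ge11h$. Indeed,
$$
|p-c|^2\le L_0^2h^2-22h|c|+|c|^2,
$$
and the right side is convex in $|c|$ and less than $R^2$ at both ends of $[0,R+10h]$. If $|\nu_B+\nu_{B'}|\ge\alpha$, the point at distance $22h/\alpha$ in the direction $\nu_B+\nu_{B'}$ therefore belongs to both balls. Thus unlinked balls satisfy $|\nu_B+\nu_{B'}|<\alpha$.

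Let $\mathcal B_i$ consist of the balls linked to $B_i$, for $i=0,1$. No member of $\mathcal B_0$ is linked to a member of $\mathcal B_1$. Otherwise four segments in $\Omega$, each of length at most $2L_0h$, would join $0$ to $p^*$.

Three unit vectors cannot have all pairwise sums shorter than $\alpha$. Hence $\mathcal B$ is the disjoint union of $\mathcal B_0$ and $\mathcal B_1$. The vector $\nu_B$ is within $2\alpha$ of $\nu_{B_0}$ on $\mathcal B_0$, and within $\alpha$ of $-\nu_{B_0}$ on $\mathcal B_1$. Every ball of $\mathcal B$ omits $0$ or $p^*$, so its boundary meets $B(0,10h)$.

*Step 2: the two families are separated by a gap.* Take any unit vector $e$ within $\alpha$ of $-\nu_{B_0}$ as the vertical direction. Over $|y|\le10h$, consider the upper boundaries of the balls of $\mathcal B_0$ and the lower boundaries of those of $\mathcal B_1$. These are graphs with height at most $11h$ in absolute value, slope at most $5\alpha$, and Hessian norm at most $(1-16\alpha^2)^{-3/2}/R\le(1+s)/R$.

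Let $\bar a$ be the supremum of the first family of graphs and $\bar b$ the infimum of the second. Since the families are unlinked, $\bar a\le\bar b$. Inside $B(0,10h)$ we have
$$
\Omega^c=\{\bar a(y)\le z\le\bar b(y)\}.
$$
The origin lies below $\bar a$, and $p^*$ lies above $\bar b$. The slope bound gives
$$
-0.1h\le\bar a\le\bar b\le3.1h\qquad\text{for }|y|\le4h. \tag{A.3}
$$

For such $y$, the point $(y,\bar a(y))$ lies in a ball of diameter $w$ contained in $\Omega^c$. Therefore $\bar b-\bar a\ge w$ at some point within $w/2$ of $y$, and $\bar b(y)-\bar a(y)\ge(1-5\alpha)w$. In $e$-coordinates we obtain an $s$-gap over $\{|u|<4h/\varrho\}$, with walls $a,b$ and $a(0)>0$.

*Step 3: the clear direction is almost vertical.* Now take $e=-\nu^*$ and write $\nu=(\nu_y,\nu_z)$. Subsets of $\Omega^c$ are empty. Since $\nu$ is clear, Lemma A.1 shows that
$$
P_\nu(0)\cap\Omega^c\ \text{ contains no $1/10$-gap over a ball of radius }2K_0. \tag{A.4}
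$$

Suppose $\nu_z<1/2$. By (A.3), the height of $p^*$ is at least $-0.1h$. Hence $\nu_z>-0.55$ and $|\nu_y|>0.8$. Consider the points of the gap whose coordinate $y$ is within $2K_0\varrho=o(h)$ of $3h\nu_y/|\nu_y|$. By (A.3) they satisfy $|p|<5h$ and $\langle p,\nu\rangle>h/2$, so they lie in $P_\nu(0)$. This contradicts (A.4). Thus $\nu_z\ge1/2$.

For $|y|\le4h$, the point with $z=-2(|y|^2/R+w)$ lies in $P_{\nu^*}(0)\subset B_0$. Consequently,
$$
b(u)\ge a(u)\ge-2(1+|u|^2). \tag{A.5}
$$
On the gap we have $\nu_z-z/R\in[1/4,2]$. By (A.5), a point of the gap with $|u|\le5K_0$ lies in $P_\nu(0)$ whenever
$$
u\cdot\nu_y/\phi+\zeta_+/4>5(1+|u|^2). \tag{A.6}
$$
If $\nu_y\ne0$, apply this on the ball of radius $2K_0$ centered at $3K_0\nu_y/|\nu_y|$, where $u\cdot\nu_y\ge K_0|\nu_y|$. Then (A.4) forces $|\nu_y|\le C(K_0)\phi$. Since $|\nu-e|\le2|\nu_y|$, assertion 1 follows.

*Step 4: the gap is tame.* By (A.6) there is $C_1=C_1(K_0)$ such that all points of the gap with $|u|<2K_0$ and $\zeta\ge C_1$ lie in $P_\nu(0)$. If $b\ge C_1+1$ throughout that ball, the walls $\max(a,C_1)$ and $b$ would contradict (A.4). Hence $b(u_1)<C_1+1$ for some $|u_1|<2K_0$. The convexity condition on $b$ and (A.5) give
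$$
b(u)\le2b(u_1)-b(2u_1-u)+1.1|u-u_1|^2\le C(K_0)(1+|u|^2)\qquad\text{for }|u|\le3h/\varrho.
$$
Thus, for some $M$ depending only on $K_0$, the points of the gap with $|y|\le3h$ satisfy $|\langle p,\nu^*\rangle|\le M(w+|p|^2/R)$. Enlarge $M$ so that assertion 1 also holds.

Finally, let $e$ be within $2M\phi$ of $-\nu^*$. Step 2 applies to $e$. The gap points over $|y|<h$ in the new coordinates have old horizontal coordinate at most $3h$. By (A.2), they satisfy $|z|\le2M(w+|p|^2/R)$. For large $n$ we have $2Mz^2/R\le|z|/2$, so $|z|\le4M(w+|y|^2/R)$. This is assertion 2 for $e$ near $-\nu^*$. The other case follows by reflection. $\square$

## B. Proof of theoretical results

### B.1. Preliminaries

Let $T_x$ be the Taylor polynomial of $m$ of degree $k$ at $x$. Integrating along paths, starting from the derivatives of order $k$, we obtain from (A3) that
$$
|D^j(m-T_x)(p)|\le C\operatorname{dist}_\Omega(x,p)^{\beta-j},\qquad 0\le j\le k. \tag{B.1}
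$$

**Lemma B.1.** *Conditionally on the locations, the mean squared error of $\widehat m(x)$ is at most $C\{h^{2\beta}+(nh^d)^{-1}\}$ for every $x\in\Omega\setminus F$. With conditional probability at least $1-C/n$,*
$$
\sup_{\Omega\setminus F}|\widehat m-m|\le C\{h^\beta+(\log n/(nh^d))^{1/2}\}.
$$

*Proof.* Let $U$ be the selected ball, and let $Q$ be a polynomial of degree at most $k$ with $\sup_U|Q|=1$. By equivalence of norms, $|Q|\ge c$ at some point of the concentric ball of half the radius, and $|\nabla Q|\le C/h$ on $U$. If $\gamma$ is small, then $|Q|\ge c/2$ throughout some bin contained in $U$.

Use monomials scaled by $h$ and centered at the center of the first bin in $U$. Each bin has total weight one, so the weighted Gram matrix has eigenvalues between two positive constants. Each fitted coefficient therefore has the form $\sum_i c_iW_i$, where $|c_i|$ is at most $C$ divided by the count of the bin containing $p_i$. In particular,
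$$
\sum_i|c_i|\le C,\qquad \sum_ic_i^2\le C/(nh^d).
$$

The fit reproduces $T_x$. For $x\notin F$, inequality (B.1) bounds the bias by $Ch^\beta$. The variance is at most $C/(nh^d)$.

The fitted polynomial depends on $x$ only through the set of bins used, and there are $O(h^{-d})$ such sets. A Gaussian union bound over their coefficients proves the second assertion. Truncation does not increase the error. $\square$

### B.2. Proof of Proposition 1

*Step 1: clear directions exist.* There are at most $Cw^{-5d}\le Cn^{5d}$ witnesses. A witness contained in $\Omega$ is empty with probability at most $e^{-K_0\theta}\le n^{-5d-1}$. A bin contained in $\Omega$ fails to be full with probability at most $\exp(-cnh^d)$, and $nh^d\ge n^{1/(d+1)}$ for large $n$.

Outside an event of probability $C/n$, neither failure occurs. Then $\nu^*$ is clear at every $x\in\Omega$. We work on this event in Step 2 of the proof.

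*Step 2: a wrong choice requires a large empty set.* By Lemma 4, a clear direction that leaks forms a pair with $\nu^*$ of the kind used in Step 2 of the estimator. Hence $x\in F$ is possible only if that step is run and one member of its pair $\nu,\nu'$ leaks. This member is within $M\phi$ of $-\nu^*$. The other is within $2M\phi$ of $\nu^*$, so it does not leak.

Lemma 4(2) applies with $e=\nu$. The walls have Lipschitz constant at most $CM$ near the origin. Move the origin to $\bar x$. For small $\delta$, the set $\Omega^c\cap\mathcal W(K,H)$ is then a $13M$-tame $s$-gap $G$. It passes above the origin if $\nu$ leaks, and below if $\nu'$ leaks. By Lemma 3, we can also choose $\delta$ so that $|G\setminus E|\le\eta$.

Suppose that $|E\setminus G|\le\kappa-3\eta$.

- If $\nu$ leaks, then $G$ itself satisfies (3.3), and $\nu'$ is selected.
- If $\nu'$ leaks, any eligible $G'$ satisfying (3.3) would have $\Delta(G,G')\le\kappa-2\eta$. This contradicts Lemma 2, so $\nu$ is selected.

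In both cases $x\notin F$. Therefore $x\in F$ implies that the window of $(\nu,\bar x)$ contains an empty union of $\delta$-cubes whose intersection with $\Omega$ has spatial volume greater than $(\kappa-3\eta)v$. There are boundedly many unions in a window. For fixed $(\nu,\bar x)$, this event has probability at most
$$
Ce^{-(\kappa-3\eta)\theta}. \tag{B.2}
$$

*Step 3: few windows are relevant.* Call $(e,\bar x)$ *active* if, for some $x$ with nearest grid point $\bar x$ in $e$-coordinates, $\Omega^c$ coincides in $B(x,h)$ with a $4M$-tame $s$-gap centered at $x$ as in Lemma 4(2). This property does not depend on the data. We claim that there are at most $Cw/v=C\varrho^{1-d}$ active pairs.

First we show that
$$
|\{p\in\Omega:\operatorname{dist}(p,\Omega^c)\le w\}|\le Cw. \tag{B.3}
$$
Let $Z$ be the set of centers of inner balls, and $Z_r$ its open $r$-neighborhood. The set in (B.3) lies in $Z_R\setminus Z_{R-w}$. We use the classical inequality $|Z_{R-w}|\ge(1-w/R)^d|Z_R|$. For finite $Z$, it follows by shrinking the part of $Z_R$ in each Voronoi cell toward its center. The general case follows by taking increasing finite subsets with dense union. This proves (B.3).

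For each active pair, choose a corresponding $x$ and let $Y=\{|u|<1,\ a(u)-1<\zeta<a(u)\}$. This set has spatial volume $\omega_{d-1}v$ and lies in the set in (B.3). It remains to show that the sets $Y$ have bounded overlap.

Suppose the sets for $(e_1,\bar x_1)$ and $(e_2,\bar x_2)$ share a point $q$. Let $q_0,\dots,q_{d-1}\in\Omega^c$ be the points on the lower wall of the first gap over $u=0$ and the unit coordinate vectors. Then $q_i-q_0=\varrho f_i+O(w)$, where the $f_i$ form an orthonormal basis of $e_1^\perp$.

All these points are within $C\varrho$ of $q$. Tameness of the second gap gives $|\langle q_i-q_0,e_2\rangle|\le Cw$. Thus $|\langle f_i,e_2\rangle|\le C\phi$, and $e_2$ is within $C\phi$ of $\pm e_1$. There are boundedly many such $e_2\in\mathcal N$. For each of them, $\bar x_2$ is a grid point at bounded distance from $q$ in $e_2$-coordinates. This proves the claim.

Summing (B.2) over the active pairs gives the bound on $\mathrm P(F\ne\emptyset)$. Each pair is used only by points $x$ in a set of volume $\delta^dv$, which gives the bound on $\mathrm E|F|$. $\square$

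### B.3. Proof of Proposition 2

Cover $\mathbb B$ by a fixed finite family of balls $B(o_j,R/2)$. Let $\Omega_j$ be the union of the inner balls with centers in $B(o_j,R/2)$. Each such inner ball contains $B(o_j,R/2)$ and lies in $B(o_j,2R)$.

Given $p,q\in\Omega_j$, move both toward $o_j$ by the fraction $\min(1,2|p-q|/R)$ of their distances from it, and join the resulting points. This path lies in $\Omega_j$ and has length at most $9|p-q|$. By (B.1) and the extension theorem of Whitney (1934), $m$ agrees on $\Omega_j$ with a function $g_j$ on $\mathbb R^d$ whose $\beta$-Hölder norm is at most $C$. On $\Omega$ we therefore have
$$
m=\sum_jg_j\,\mathbf 1_{\Omega_j\setminus\bigcup_{i<j}\Omega_i}.
$$

We use two classical entropy bounds. A bounded set of $\beta$-Hölder functions on $\mathbb B$ has a uniform $\epsilon^{1/2}$-net of log-cardinality $O(\epsilon^{-d/(2\beta)})$ (Kolmogorov and Tikhomirov, 1959). The compact convex subsets of a fixed ball have an $\epsilon$-net of log-cardinality $O(\epsilon^{-(d-1)/2})$ in Hausdorff distance, and hence in volume of symmetric difference (Bronshtein, 1976).

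Inversion about $o_j$ maps the complement of a nonempty $\Omega_j$, together with the point at infinity, to an intersection of closed balls. This is a convex set of bounded size. The inversion changes volumes by bounded factors on $R/2\le|p-o_j|\le2R$. Thus the sets $\Omega_j$ obey the second entropy bound as well.

There is consequently a finite class $\mathcal F$ of functions bounded by $A$, independent of $(\Omega,f,m)$, such that
$$
\min_{g\in\mathcal F}\int_\Omega(g-m)^2f\le C\epsilon,\qquad \log\#\mathcal F\le C\{\epsilon^{-d/(2\beta)}+\epsilon^{-(d-1)/2}\}.
$$
Let $\widetilde m$ be the least squares estimator over $\mathcal F$. The excess losses $(g-m)^2(p_i)-2\sigma\varepsilon_i(g-m)(p_i)$ satisfy Bernstein's moment condition with bounded scale and variance factor $C\int(g-m)^2f$. Bernstein's inequality and a union bound give
$$
\mathrm E\int_\Omega(\widetilde m-m)^2f\le C\{\epsilon+n^{-1}(1+\log\#\mathcal F)\}.
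$$
Take $\epsilon=\max\{r_n,n^{-2/(d+1)}\}$ and use $f\ge\lambda$. $\square$

### B.4. Proof of Proposition 3

*Step 1: two gaps.* Fix $\eta>0$ and choose a pair in (2.1) with $\Delta(G,G')<\kappa+\eta/4$. Mollification preserves standard gaps and approximates their walls uniformly, so we may assume that the walls are smooth.

We may also assume that $|G\setminus G'|=|G'\setminus G|$. If, say, the first volume is smaller, add to $b$ a nonnegative smooth bump with the required integral and Hessian at most $I$. Place it in the region where both gaps are flat.

Let
$$
S=\{b'<\zeta<a\}\cup\{b<\zeta<a'\}
$$
be the set of points that change sides. Since $a(0)>0>b'(0)$, we have $0<|S|<\infty$.

*Step 2: the solids.* Put $w'=(1+s)w$ for a small fixed $s>0$. In this subsection, coordinates are stretched using $w'$, and $v'=(1+s)^{(d+1)/2}v$.

Remove from $\mathbb B$ the closed $w'/2$-neighborhood of the disk $\{|y|\le1/2,\ z=0\}$. Within $|y|<1/20$, choose $N\asymp\varrho^{1-d}$ disjoint sites, each large enough to contain the nonflat parts of $G$ and $G'$. For $\xi\in\{0,1\}^N$, replace the flat cavity at site $j$ by a copy of $G$ if $\xi_j=0$, and by a copy of $G'$ if $\xi_j=1$. Call the resulting connected solid $\Omega_\xi$. All these solids have the same volume.

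For small $w$, they belong to $\mathcal D(w)$. The walls have slopes $O(w^{1/2})$, bounded curvature, and vertical separation at least $(1+s)w$. A ball of diameter $w$ tangent to a wall from inside the cavity therefore stays in the cavity. The same is true on the rounded rim.

Next, the lower wall, extended as a constant, has Hessian at least $-I/R$. An upper hemisphere of radius $R$ has Hessian at most $-I/R$. Hence a ball of radius $R$ tangent to that wall from below stays below it, and the upper wall is treated symmetrically. Since $2R\le2/5$, these balls stay in $\mathbb B$. Balls of radius $R$ tangent to the convex rim cannot reach the sites or $\partial\mathbb B$, and those tangent to $\partial\mathbb B$ cannot reach the cavity.

Every point of the solid or of the cavity is now covered by a ball of the required size. Use the ball centered at the point if it fits, and otherwise the tangent ball at a nearest boundary point. The exterior of $\mathbb B$ is covered by convexity.

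*Step 3: densities and signals.* Let $f_\xi=\lambda$ on $\Omega_\xi\cap\{|z|\le w^{1/2}\}$, and let $f_\xi$ be constant on the rest of $\Omega_\xi$. This constant does not depend on $\xi$ and tends to $1/|\mathbb B|$ as $w\to0$. Thus (A2) holds.

Fix a smooth function $\psi$ that is supported in $|y|<1/4$ and equals one for $|y|\le1/20$. Let $m_\xi=J\psi(y)$ above the cavity and $m_\xi=0$ elsewhere. For a small constant $J>0$, Assumption (A3) holds.

Let $T_J$ be the total variation distance between $N(0,\sigma^2)$ and $N(J,\sigma^2)$. At each site, the two possible measures for one observation have the same mass. Subtracting their common part leaves, in either case, the mass
$$
q=\lambda v'\{\Delta(G,G')+T_J|S|\}.
$$
Choose $s$ and $J$ so small that $q\le\lambda v(\kappa+\eta/2)$. The law of one observation is then
$$
Q^\circ+q\sum_{j=1}^NQ_j^{\xi_j},
$$
where $Q^\circ$ does not depend on $\xi$ and the $Q_j^0,Q_j^1$ are probability measures.

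*Step 4: hidden sites.* Give $\xi$ the uniform prior, and tell the statistician which term of this mixture produced each observation. Call site $j$ *hidden* if its term produced none. Given all this information, the bits at the hidden sites remain independent and uniform. For small $w$, each site is hidden with probability
$$
(1-q)^n\ge e^{-(\kappa+\eta)\theta}.
$$

On the copy $S_j$ of $S$ at a hidden site, the signal is $0$ or $J$ with equal probabilities. That site contributes at least $J^2|S|v'/4$ to the conditional risk. Since $Nv'\asymp w$, assertion 1 follows.

For assertion 2, we have $N=n^{(d-1)/(d+1)+o(1)}$. For small $\eta$, the expected number of hidden sites tends to infinity. Their indicators are negatively correlated, since $(1-2q)^n\le(1-q)^{2n}$. By Chebyshev's inequality, their number tends to infinity in probability.

Since $Nq=O(w)$, at least $n/2$ observations come from $Q^\circ$ with probability tending to one. Given the mixture labels, each of them falls in a given $S_j$ with probability at least $cv$, and $nv\to\infty$.

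Fix an integer $l$. With probability tending to one, there are $l$ hidden sites whose sets $S_j$ each contain a location. The signal values at these $l$ locations are conditionally independent and uniform on $\{0,J\}$. Any estimator has error less than $J/2$ at all of them with conditional probability at most $2^{-l}$. Since $l$ is arbitrary, (4.1) holds with $c=J/2$. $\square$

### B.5. Proofs of Theorems 1 and 2

We use the fact that $\mathcal P(w)$ decreases in $w$. For the width defined by $\theta=t\log n$,
$$
w=n^{-2/(d+1)+o(1)},\qquad \varrho^{1-d}=n^{(d-1)/(d+1)+o(1)}. \tag{B.4}
$$
For large $n$, this width is less than $w_n$ if $\kappa t<\tau$, and greater than $w_n$ if $\kappa t>\tau$. Both bandwidths used below satisfy $h/\varrho\to\infty$, because $\beta\ge1$.

**Proof of Theorem 1.** For assertion 1, choose $t$ and $\eta$ with
$$
\frac{d-1}{d+1}<(\kappa-3\eta)t<\kappa t<\tau,
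$$
and take $h=(\log n/n)^{1/(2\beta+d)}$. Proposition 1 and (B.4) give $\mathrm P(F\ne\emptyset)\to0$, uniformly over the class. Lemma B.1 completes the proof.

For assertion 2, apply Proposition 3(2) with $\tau<\kappa t<(d-1)/(d+1)$. $\square$

**Proof of Theorem 2.** Suppose $\tau>0$. Take $0<\kappa t<\tau$ and $h=n^{-1/(2\beta+d)}$. The squared error on $F$ is at most $4A^2$, so Lemma B.1 and Proposition 1 give
$$
\mathcal R_n(w_n)\le C\{r_n+w\,n^{-(\kappa-3\eta)t}\}.
$$
Take $\eta$ small and $\kappa t$ close to $\tau$, or large if $\tau=\infty$. By (B.4), this proves the upper bounds for $\tau>0$. Proposition 2 gives those for $\tau=0$, including the case $w_n=O(n^{-2/(d+1)})$.

The class always contains $\Omega=\mathbb B$ with the uniform density. The classical lower bound of Stone (1982) for Hölder regression therefore gives $\mathcal R_n(w_n)\ge cr_n$.

For $\tau<\infty$, apply Proposition 3(1) with $\eta$ small and $\kappa t$ slightly greater than $\tau$. This gives the term $n^{-2/(d+1)-\tau-\epsilon}$. Finally, if $w_n\le C_0n^{-2/(d+1)}$, apply it with $w=C_0n^{-2/(d+1)}$. Then $\theta$ is constant, and $\mathcal R_n(w_n)\ge cn^{-2/(d+1)}$. $\square$

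## References

Azizyan, M., Singh, A., and Wasserman, L. (2013), "Density-sensitive semisupervised inference," *The Annals of Statistics*, 41, 751–771.

Bertin, K. and Klutchnikoff, N. (2026), "A minimax theory for pointwise density estimation on geometrically complex domains," arXiv:2611.38359.

Bronshtein, E. M. (1976), "ε-entropy of convex sets and functions," *Siberian Mathematical Journal*, 17, 393–398.

Calka, P., Schreiber, T., and Yukich, J. E. (2013), "Brownian limits, local limits and variance asymptotics for convex hulls in the ball," *The Annals of Probability*, 41, 50–108.

Donoho, D. L. (1994), "Asymptotic minimax risk for sup-norm loss: solution via optimal recovery," *Probability Theory and Related Fields*, 99, 145–170.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959), "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, 14(2), 3–86.

Korostelev, A. P. and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Springer.

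Lai, M.-J. and Wang, L. (2013), "Bivariate penalized splines for regression," *Statistica Sinica*, 23, 1399–1417.

Li, X., Yu, S., Wang, Y., Wang, G., Wang, L., and Lai, M.-J. (2021), "Nonparametric regression for 3D point cloud learning," arXiv:2106.04255.

Niyogi, P., Smale, S., and Weinberger, S. (2008), "Finding the homology of submanifolds with high confidence from random samples," *Discrete & Computational Geometry*, 39, 419–441.

Ramsay, T. (2002), "Spline smoothing over difficult regions," *Journal of the Royal Statistical Society, Series B*, 64, 307–319.

Rodríguez-Casal, A. (2007), "Set estimation under convexity type assumptions," *Annales de l'Institut Henri Poincaré (B)*, 43, 763–774.

Singh, A., Nowak, R., and Zhu, X. (2008), "Unlabeled data: now it helps, now it doesn't," *Advances in Neural Information Processing Systems*, 21.

Stone, C. J. (1982), "Optimal global rates of convergence for nonparametric regression," *The Annals of Statistics*, 10, 1040–1053.

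Walther, G. (1997), "Granulometric smoothing," *The Annals of Statistics*, 25, 2273–2299.

Wang, H. and Ranalli, M. G. (2007), "Low-rank smoothing splines on complicated domains," *Biometrics*, 63, 209–217.

Whitney, H. (1934), "Analytic extensions of differentiable functions defined in closed sets," *Transactions of the American Mathematical Society*, 36, 63–89.
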